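# On the Limits of Generalization for Selective State-Space Filters of Rescaled Random Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. recently stated an excess risk bound of order $1/\sqrt{MT}$ for selective state-space models (SSMs) trained to filter unknown systems from $M$ trajectories of length $T$. Their bound assumes a bounded loss and uniform stability. Their experiments use squared loss and random $n\times n$ matrices, with entries uniform on $[-1,1]$, rescaled to a fixed spectral radius. We study how far the guarantee can be extended to that setting, for $n\ge3$ and zero initial state.

We show that the outputs have a power-law tail of index exactly $\kappa=n(n+1)/(2(n-1))$. We then classify the stable one-layer SSMs of the analyzed form at every width, apart from those that output zero until the last $n$ steps. Depending on the gate, the risk is finite exactly when $n\ge10$, $n\ge12$, or $n\ge14$. The experiments use $n=5$.

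Finally, we consider arbitrary learners that compete with $4^d$ predictors, under system distributions within a factor of two of this one. With at least two outputs, $T>n$, and $d$ at most an explicit power of $M$, the worst-case minimax excess risk is $T^{-1}(d/M)^{1-2/\kappa}$ up to a factor $\log T$. The exponent is $7/15$ when $n=5$.

## I. INTRODUCTION

A sequence model trained on many dynamical systems can serve as a filter for a new system whose equations it never sees. Balim et al. [2] studied this approach for transformers. Tang et al. [1] carried it over to a one-layer selective SSM derived from Mamba [3]. Both papers state bounds of order $\sqrt{d/(MT)}$ up to logarithms, where $d$ is a log covering number.

These bounds require a bounded loss and a single stability constant for all systems. The experiments of [1] use squared loss, and obtain stability by rescaling a random matrix to spectral radius $0.95$. We call the resulting distribution of systems the *benchmark*. Its noise is Gaussian and all its systems have the same stability margin, so one might expect a truncation argument to extend the theory to it.

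We show that this extension is impossible at the dimension used in [1], and we identify the dimensions at which each obstruction disappears. A random matrix is occasionally close to nilpotent, and rescaling it then produces a very large transient gain. For state dimension $n\ge3$, zero initial state, and squared loss, we prove the following.

1. The stability constant and the outputs have tail index exactly $\kappa=n(n+1)/(2(n-1))$ (Theorem 1).
2. Each stable SSM of the form analyzed in [1] has an order $g\in\{6,7,8\}$ determined by its gate. Unless it outputs zero until the last $n$ steps, its risk is finite if and only if $n\ge2g-2$ (Theorem 2). For $n\le9$, training over a compact parameter set therefore drives all earlier predictions to zero as $M$ grows (Corollary 1).
3. Near the benchmark, with at least two outputs, the optimal rate for competing with finite classes is $T^{-1}(d/M)^{1-2/\kappa}$ up to $\log T$, over a polynomial range of $d$ (Theorem 3). In particular, the rate $\sqrt{d/(MT)}$ is attainable for all such classes if and only if $n\ge6$.

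The closest work on heavy tails in in-context learning is by Azizian and Hasan [5], who derive generalization upper bounds from assumptions on the tail of the task distribution. Here the tail is derived from an existing benchmark, and we obtain lower bounds as well. Further upper bounds for selective SSMs appear in [4]. Cole et al. [6] prove a positive error floor for one-layer linear attention on scalar linear systems, which is an approximation effect unrelated to tails.

Chains of states are known to make system identification hard [7], and products of independent random matrices are known to generate power laws [8]. Our matrix is drawn once and is always stable. Large deviations of the spectral radius in growing dimension are studied in [9]. The fixed-dimension estimate we need follows from the classical eigenvalue density [10], [11]. To our knowledge, its consequences for rescaled systems and learned filters are new. We also use Wald's consistency argument [12], Assouad's method [13], and standard ideas from aggregation [14]–[16].

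Section II defines the problem, Section III contains the results and proofs, and Section IV applies them to the experiments of [1].

*Specific Notation:* Norms are Euclidean or spectral, $\rho(\cdot)$ is the spectral radius, and $y^{(1)}$ is the first coordinate of $\mathbf y$. The symbols $\lesssim$, $\asymp$, and $\mathcal O(\cdot)$ hide constants that depend on the fixed parameters of the benchmark. The minimum of two measures is $P\wedge P'$.

## II. PRELIMINARIES AND PROBLEM SETUP

### A. The SSM Architecture

Let $\Delta_i=\mathrm{softplus}(p+\mathbf q^\intercal\mathbf y_i)$ and $S_{i,t}=\Delta_{i+1}+\dots+\Delta_{t-1}$. The SSM in [1, Eq. (2)] is

$$
\hat{\mathbf y}_t=(\mathbf I\otimes\mathbf y_{t-1}^\intercal\mathbf W_C^\intercal)\sum_{i=0}^{t-1}e^{S_{i,t}\boldsymbol\Lambda}\Delta_i(\mathbf I\otimes\mathbf W_B\mathbf y_i)\mathbf y_i, \tag{1}
$$

where $\boldsymbol\Lambda$ is diagonal. As in [1], stability means that its diagonal is negative. We work with the larger class

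$$
\hat{\mathbf y}_t=\sum_{i=0}^{t-1}\Delta_i\,\mathbf Q(S_{i,t},\mathbf y_i)\,\mathbf y_{t-1},\qquad 
\mathbf Q(s,\mathbf y)=\sum_{j=1}^{l}e^{-\lambda_js}\mathbf Q_j(\mathbf y). \tag{2}
$$

Here $\lambda_j>0$, the width $l$ is arbitrary, and each $\mathbf Q_j(\mathbf y)$ is an $m\times m$ matrix of quadratic forms in $\mathbf y\in\mathbb R^m$. This class contains (1), also when it is composed with a linear embedding and a linear readout. From now on, "SSM" refers to (2).

*Definition 1 (Order):* An SSM has order

$$
g=\begin{cases}6,&\mathbf q=\mathbf 0,\\ 7,&\mathbf q\ne\mathbf 0\text{ and }\mathbf Q(0,\cdot)\equiv\mathbf 0,\\ 8,&\mathbf q\ne\mathbf 0\text{ and }\mathbf Q(0,\cdot)\not\equiv\mathbf 0.\end{cases}
$$

In (1), $\mathbf Q(0,\cdot)\equiv\mathbf 0$ means $\mathbf W_C^\intercal\mathbf W_B=\mathbf 0$. Generic parameters thus have order 8.

### B. Filtering Problem

Fix $n\ge3$, $m\ge1$, $r\in(0,1)$, and $\sigma_w,\sigma_v>0$. A system $\mathcal S$ evolves as

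$$
\mathbf x_0=\mathbf 0,\qquad \mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf w_{t+1},\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t,
$$

with independent noises $\mathbf w_t\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I_n)$ and $\mathbf v_t\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I_m)$. The initial condition is that of [1, Assumption 1].

Under the benchmark $\mathcal D_0$ of [1, Sec. IV-A], the entries of $\mathbf G\in\mathbb R^{n\times n}$ and $\mathbf C\in\mathbb R^{m\times n}$ are independent and uniform on $[-1,1]$, and

$$
\mathbf A=r\,\mathbf G/\rho(\mathbf G).
$$

Observability holds almost surely. We identify $\mathcal S$ with $(\mathbf G,\mathbf C)$, write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $\mathcal D_0$, and put

$$
D=\frac{n(n+1)}2,\qquad \kappa=\frac D{n-1}\ge3.
$$

A predictor $F$ is a sequence of measurable functions $F_t$ of $\mathcal Y_{t-1}=(\mathbf y_0,\dots,\mathbf y_{t-1})$. Its risk under a system distribution $\mathcal D$ is

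$$
\mathcal L_{\mathcal D}(F)=\frac1T\sum_{t=1}^T\mathbb E_{\mathcal D}\|\mathbf y_t-F_t(\mathcal Y_{t-1})\|^2.
$$

A learner receives one trajectory from each of $M$ independent systems and returns a predictor.

*Definition 2 (Silent SSM):* For $T\ge n+3$, an SSM is *silent* if $\hat{\mathbf y}_t$ is the zero function for all $t\le T-n$.

A silent SSM is zero at all times if $\mathbf q\ne\mathbf 0$ or $T>n+l$. Indeed, if $\mathbf q\ne\mathbf 0$, times $1$ and $2$ give $\mathbf Q(\Delta_1,\mathbf y_0)\mathbf y_1\equiv\mathbf 0$. Each hyperplane $\mathbf q^\intercal\mathbf y_1=b\ne0$ spans $\mathbb R^m$, so $\mathbf Q\equiv\mathbf 0$. If $\mathbf q=\mathbf 0$ and $T>n+l$, the step is a constant $\Delta$ and $\mathbf Q(j\Delta,\cdot)\equiv\mathbf 0$ for $j=1,\dots,l$. A Vandermonde argument again gives $\mathbf Q\equiv\mathbf 0$.

## III. THEORETICAL ANALYSIS

We first describe the rare systems with large gain. We then use them to classify the SSMs of finite risk and to determine the rate available to an arbitrary learner.

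### A. System Robustness

Let $\mathbf c$ be the first row of $\mathbf C$ and let $\mathbf C'$ consist of the other rows. Let $\mathbf J(\chi)$ be the companion matrix of $z^n+\chi_1z^{n-1}+\dots+\chi_n$, with ones on the superdiagonal and last row $-(\chi_n,\dots,\chi_1)$. The map

$$
(\mathbf O,\chi)\mapsto(\mathbf G,\mathbf c)=(\mathbf O^{-1}\mathbf J(\chi)\mathbf O,\ \mathbf e_1^\intercal\mathbf O)
$$

is a diffeomorphism from $\mathrm{GL}_n\times\mathbb R^n$ onto the observable pairs. Its inverse returns the observability matrix and the characteristic polynomial.

This map sends $(\mathrm{diag}(2^{-1},\dots,2^{-n}),0)$ to a pair whose entries are $0$ or $1/2$. Hence there is a closed ball $\mathcal U$ of invertible matrices such that $(\mathbf O,\chi)$ has a continuous positive density $\phi$ for $\mathbf O\in\mathcal U$ and $\chi$ near zero.

Let $\mathcal V_\pm\subset\mathbb R^n$ be the closed unit balls centered at $\mp2\mathbf e_1$. For small $\epsilon>0$, define

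$$
\Omega_\pm=\{\mathbf O\in\mathcal U,\ \chi_j=\epsilon^j\alpha_j\ (1\le j\le n),\ \alpha\in\mathcal V_\pm\}.
$$

The coordinates $(\mathbf O,\alpha)$ have density $\epsilon^D\phi$ on these sets, so $\mathbb P_0(\Omega_\pm)\asymp\epsilon^D$.

Put $\theta=r/\rho(\mathbf J(\alpha))\asymp1$ and $\mathbf B=\epsilon\mathbf A=\theta\mathbf G$. The observability matrix of $(\mathbf B,\mathbf c)$ is

$$
\mathbf O_B=\mathrm{diag}(1,\theta,\dots,\theta^{n-1})\,\mathbf O.
$$

It does not depend on $\epsilon$, and both it and its inverse are bounded. Define

$$
\boldsymbol\beta=[\boldsymbol\beta_0,\dots,\boldsymbol\beta_{n-1}]=\mathbf C\mathbf O_B^{-1}.
$$

The first row of $\boldsymbol\beta$ is $\mathbf e_1^\intercal$. Its other rows form $\boldsymbol\beta'=\mathbf C'\mathbf O_B^{-1}$.

In expansions of the trajectory, $\mathcal O(\epsilon^k)$ denotes a linear function of the noise whose coefficients are $\mathcal O(\epsilon^k)$, uniformly on $\Omega_\pm$ for each fixed time.

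**Lemma 1 (Trajectories of Nearly Nilpotent Systems).** *On $\Omega_\pm$ we have $\mathbf B^n=\mathcal O(\epsilon)$ and $\pm\operatorname{tr}\mathbf A\gtrsim1$. For fixed $(\mathbf O,\alpha)$ there are linear functions $\xi_t$ of the noise, independent of $\epsilon$, such that*

$$
\epsilon^{n-1}\mathbf y_t=(\xi_t+\mathcal O(\epsilon))\,\boldsymbol\beta_0+\epsilon\,\xi_{t+1}\boldsymbol\beta_1+\mathcal O(\epsilon^2). \tag{3}
$$

*They vanish for $t<n$, each vector $(\xi_n,\dots,\xi_t)$ is a nondegenerate Gaussian, and*

$$
\xi_n=\mathbf c\mathbf B^{n-1}\mathbf w_1,\qquad \xi_{n+1}=(\operatorname{tr}\mathbf A)\,\xi_n+\mathbf c\mathbf B^{n-1}\mathbf w_2. \tag{4}
$$

*Proof.* The characteristic polynomial of $\mathbf A$ has bounded coefficients $a_j=\theta^j\alpha_j$. This gives the claim on $\operatorname{tr}\mathbf A=-a_1$. By Cayley–Hamilton, $\mathbf B^n=-\sum_j\epsilon^ja_j\mathbf B^{n-j}=\mathcal O(\epsilon)$.

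Set $\gamma_k=0$ for $k<0$, $\gamma_0=1$, and $\gamma_k=-\sum_ja_j\gamma_{k-j}$ for $k>0$. Then

$$
\epsilon^{n-1}\mathbf A^k=\gamma_{k-n+1}\mathbf B^{n-1}+\mathcal O(\epsilon).
$$

This is immediate for $k<n$ and follows by induction from Cayley–Hamilton for $k\ge n$. Thus $\epsilon^{n-1}\mathbf c\mathbf x_t=\xi_t+\mathcal O(\epsilon)$, where

$$
\xi_t=\sum_{i=1}^{t-n+1}\gamma_{t-n+1-i}\,\mathbf c\mathbf B^{n-1}\mathbf w_i.
$$

The row $\mathbf c\mathbf B^{n-1}$ is the last row of $\mathbf O_B$, so it is nonzero and independent of $\epsilon$. Nondegeneracy follows from $\gamma_0=1$.

Finally, $\mathbf y_t=\sum_j\epsilon^j\boldsymbol\beta_j\,\mathbf c\mathbf A^j\mathbf x_t+\mathbf v_t$. After multiplication by $\epsilon^{n-1}$, the terms with $j\ge2$ and the measurement noise are $\mathcal O(\epsilon^2)$, because $n\ge3$. Using $\mathbf c\mathbf A\mathbf x_t=\mathbf c\mathbf x_{t+1}-\mathbf c\mathbf w_{t+1}$ for $j=1$ proves (3). ∎

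Fix $\bar\rho\in(r,1)$ and let $\Gamma=\sup_{k\ge0}\bar\rho^{-k}\|\mathbf A^k\|$. This is the smallest constant $C_\rho$ for which the system satisfies [1, Assumption 3] at rate $\bar\rho$.

**Theorem 1 (Tail Index of the Benchmark).** *For $u\ge1$ and $t\ge n$,*

$$
\mathbb P_0(\Gamma>u)\asymp u^{-\kappa},\qquad \mathbb P_0(\|\mathbf y_t\|>u)\asymp u^{-\kappa}. \tag{5}
$$

*For $T\ge2$ and $u>0$,*

$$
\mathbb P_0\Big(\max_{t\le T}\|\mathbf y_t\|>u\Big)\lesssim(\sqrt{\log T}/u)^\kappa. \tag{6}
$$

*For each $\mathbf a\in\mathbb R^m$ and $\delta>0$, there is $c>0$ such that for all large $u$,*

$$
\mathbb P_0\Big(\max_{t<n}\|\mathbf y_t\|\le\delta u,\ \|\mathbf y_n-u\mathbf a\|\le\delta u\Big)\ge c\,u^{-\kappa}. \tag{7}
$$

*Proof.* **Step 1: Small spectral radius.** We use the following result [10], [11]. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of a matrix with independent standard Gaussian entries. On the event that exactly $k$ are real, take as coordinates the real eigenvalues and the real and imaginary parts of those in the upper half-plane. These $n$ coordinates have density

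$$
c_{n,k}\prod_{i<j}|\mu_i-\mu_j|\ \prod_i\Big[e^{-\operatorname{Re}(\mu_i^2)}\operatorname{erfc}(\sqrt2\,|\operatorname{Im}\mu_i|)\Big]^{1/2}.
$$

For $\epsilon\le1$, its integral over $\max_i|\mu_i|\le\epsilon$ is $\mathcal O(\epsilon^{n+n(n-1)/2})$. The density of $\mathbf G$ is at most a constant times the Gaussian density. Therefore $\mathbb P_0(\rho(\mathbf G)\le\epsilon)\lesssim\epsilon^D$.

**Step 2: Upper bounds.** On $|z|=\bar\rho$, the adjugate formula gives

$$
\|(z\mathbf I-\mathbf A)^{-1}\|\le\frac{(1+\|\mathbf A\|)^{n-1}}{(\bar\rho-r)^n}.
$$

Cauchy's formula for $\mathbf A^k$ and $\rho(\mathbf G)\le\|\mathbf G\|\le n$ now give $\Gamma\lesssim\rho(\mathbf G)^{-(n-1)}$. By Step 1, $\mathbb P_0(\Gamma>u)\lesssim u^{-\kappa}$. Integrating this tail yields

$$
\mathbb E_0\min\{1,(\Gamma/u)^{2\kappa}\}\lesssim u^{-\kappa}.
$$

Given the system, each $\mathbf y_t$ is a centered Gaussian with second moment $\lesssim\Gamma^2$. The conditional moment of order $2\kappa$ is therefore $\lesssim\Gamma^{2\kappa}$ for $\|\mathbf y_t\|$, and $\lesssim(\Gamma^2\log T)^\kappa$ for the maximum. Conditional Markov inequalities prove (6) and the remaining upper bound in (5).

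**Step 3: Lower bounds.** On $\Omega_+$ we have $\|\mathbf c\mathbf A^{n-1}\|\asymp\epsilon^{-(n-1)}$. Up to constants, this bounds from below both $\Gamma$ and the conditional standard deviation of $y_t^{(1)}$ for $t\ge n$. Since $\mathbb P_0(\Omega_+)\asymp\epsilon^D$, (5) follows.

For (7), put $u=\epsilon^{-(n-1)}$. The matrices $\mathbf G$ that occur in $\Omega_+$ have probability $\gtrsim\epsilon^D$ and satisfy $\|\mathbf B^{n-1}\|\asymp1$. For these $\mathbf G$ and every $\mathbf C$ in the cube, $\mathbf y_t/u=\mathcal O(\epsilon)$ for $t<n$, and $\mathbf y_n/u=\mathbf C\mathbf x+\mathcal O(\epsilon)$ with $\mathbf x=\mathbf B^{n-1}\mathbf w_1$.

With probability bounded below, $\|\mathbf a\|+1\le\|\mathbf x\|\le\|\mathbf a\|+2$. The matrix $\mathbf a\mathbf x^\intercal/\|\mathbf x\|^2$ then lies in the cube. So the independent matrix $\mathbf C$ satisfies $\|\mathbf C\mathbf x-\mathbf a\|\le\delta/2$ with probability bounded below. ∎

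Inequality (7) restricts every architecture. Suppose that $\|F_{n+1}(u\mathcal Y)\|\gtrsim u^k$ for large $u$, uniformly for $\mathcal Y$ near some $(\mathbf 0,\dots,\mathbf 0,\mathbf a)$. If $2k\ge\kappa$, the tail of $\|F_{n+1}\|^2$ is not integrable, and $F$ has infinite risk for $T>n$.

### B. SSM Risk

The gate of an SSM can erase large inputs, and its leading terms can cancel on the nearly parallel outputs in (3). The next theorem accounts for both effects.

**Theorem 2 (Exact Dimension Thresholds).** *Let $T\ge n+3$. An SSM of order $g$ that is not silent has finite risk under $\mathcal D_0$ if and only if $n\ge2g-2$.*

*Proof.* Constants in this proof may depend on the SSM and on $T$. Since $\kappa>2$, the risk is finite exactly when every $\mathbb E_0\|\hat{\mathbf y}_t\|^2$ with $t\le T$ is finite.

The function $g(n-1)-D$ is concave in $n$. Its values at $n=3$, $2g-3$, and $2g-2$ are $2g-6$, $g-3$, and $-1$. Consequently,

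$$
\kappa>g\ \text{ if }n\ge2g-2,\qquad g(n-1)-2>D\ \text{ if }3\le n\le2g-3. \tag{8}
$$

**Step 1: Upper bound.** By (5) and (8), finiteness for $n\ge2g-2$ follows from

$$
\mathbb E[\|\hat{\mathbf y}_t\|^2\mid\mathcal S]\lesssim\Gamma^g. \tag{9}
$$

For $g=6$ and $g=8$, this holds because $\|\hat{\mathbf y}_t\|\lesssim(1+\max_{i<t}\|\mathbf y_i\|)^{g/2}$.

For $g=7$, put $b_i=\mathbf q^\intercal\mathbf y_i$ and $\lambda=\min\{1,\lambda_1,\dots,\lambda_l\}$. We have $\|\mathbf Q(s,\mathbf y)\|\lesssim\|\mathbf y\|^2\min\{s,e^{-\lambda s}\}$, and the term $i=t-1$ of (2) vanishes. If $\Delta_j$ is the largest summand of $S_{i,t}$, then

$$
\min\{S_{i,t},e^{-\lambda S_{i,t}}\}\le T\min\{\Delta_j,e^{-\lambda\Delta_j}\}\lesssim e^{-\lambda|b_j|}.
$$

It follows that

$$
\|\hat{\mathbf y}_t\|^2\lesssim\sum_{i<j<t}(1+|b_i|)^2\|\mathbf y_i\|^4\|\mathbf y_{t-1}\|^2e^{-2\lambda|b_j|}.
$$

Condition on the system, and let $\tau_j$ be the standard deviation of $b_j$. Because $\mathbf x_0=\mathbf 0$, we have $1\lesssim\tau_i\le\tau_j\lesssim\Gamma$ for $i<j$.

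If $X$ is centered and jointly Gaussian with $b_j$, its conditional $L^8$ norm given $b_j$ is $\lesssim\operatorname{sd}(X)(1+|b_j|/\tau_j)$. By Hölder's inequality, each summand has conditional mean $\lesssim\tau_j^2\Gamma^6(1+|b_j|)^8e^{-2\lambda|b_j|}$. The density of $b_j$ is at most $1/\tau_j$. Integrating gives $\mathcal O(\tau_j\Gamma^6)$, which proves (9).

**Step 2: Leading terms.** Fix $(\mathbf O,\alpha,\mathbf C')$ with $\alpha\in\mathcal V_+$, and let $\epsilon\to0$. Call a matrix $\mathbf R$ of quadratic forms *skew* if $\mathbf R(\mathbf y)\mathbf y\equiv\mathbf 0$. For any $\mathbf R$, (3) gives

$$
\epsilon^{3(n-1)}\mathbf R(\mathbf y_i)\mathbf y_j\to\xi_i^2\xi_j\,\mathbf R(\boldsymbol\beta_0)\boldsymbol\beta_0. \tag{10}
$$

For skew $\mathbf R$, it gives

$$
\epsilon^{3(n-1)-1}\mathbf R(\mathbf y_i)\mathbf y_j\to\xi_i(\xi_i\xi_{j+1}-\xi_{i+1}\xi_j)\,\mathbf R(\boldsymbol\beta_0)\boldsymbol\beta_1. \tag{11}
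$$

To verify (11), write $\mathbf R[\cdot,\cdot]$ for the associated symmetric bilinear map. Differentiating $\mathbf R(\mathbf y)\mathbf y\equiv\mathbf 0$ gives $2\mathbf R[\boldsymbol\beta_0,\boldsymbol\beta_1]\boldsymbol\beta_0=-\mathbf R(\boldsymbol\beta_0)\boldsymbol\beta_1$. Now expand to first order in $\epsilon$. Both limits are uniform on bounded sets of noise values.

The pair $(\boldsymbol\beta_0,\boldsymbol\beta_1)$ has a density on $\{y^{(1)}=1\}\times\{y^{(1)}=0\}$. For almost every $\mathbf C'$, the following therefore hold.

- If $\mathbf q\ne\mathbf 0$, then $\mathbf q^\intercal\boldsymbol\beta_0\ne0$.
- If $\mathbf R$ is not skew, then $\mathbf R(\boldsymbol\beta_0)\boldsymbol\beta_0\ne\mathbf 0$, by homogeneity.
- If $\mathbf R$ is skew and nonzero, then $\mathbf R(\boldsymbol\beta_0)\boldsymbol\beta_1\ne\mathbf 0$. Indeed, $\mathbf R(\boldsymbol\beta_0)$ is nonzero and annihilates $\boldsymbol\beta_0$, so it cannot also annihilate the hyperplane $\{y^{(1)}=0\}$. This case does not occur for $m=1$.

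**Step 3: Conditional lower bound.** Let $t=T$ if $g=6$, and $t=n+3$ otherwise. We show that for almost every $(\mathbf O,\alpha,\mathbf C')$,

$$
\liminf_{\epsilon\to0}\ \epsilon^{g(n-1)-2}\,\mathbb E[\|\hat{\mathbf y}_t\|^2\mid\mathcal S]>0. \tag{12}
$$

**Step 3a: Order 6.** Here $\hat{\mathbf y}_T=\sum_i\mathbf R_i(\mathbf y_i)\mathbf y_{T-1}$, with $\mathbf R_i=\Delta\,\mathbf Q((T-1-i)\Delta,\cdot)$. By (3), the terms with $i<n$ have size $\mathcal O(\epsilon^{2-3(n-1)})$. They are negligible under both normalizations (10) and (11).

If some $\mathbf R_i$ with $i\ge n$ is not skew, then $\epsilon^{3(n-1)}\hat{\mathbf y}_T$ tends to the nonzero polynomial $\xi_{T-1}\sum_{i\ge n}\xi_i^2\mathbf R_i(\boldsymbol\beta_0)\boldsymbol\beta_0$.

Otherwise, since the SSM is not silent, $\mathbf R_i\ne\mathbf 0$ for some $n\le i\le T-2$. Then $\epsilon^{3(n-1)-1}\hat{\mathbf y}_T$ tends to a polynomial in which $\xi_i^2\xi_T$ has coefficient $\mathbf R_i(\boldsymbol\beta_0)\boldsymbol\beta_1\ne\mathbf 0$. In both cases, nondegeneracy of $(\xi_n,\dots,\xi_T)$ and Fatou's lemma give (12).

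**Step 3b: Order 8.** We have $\epsilon^{n-1}b_i\to(\mathbf q^\intercal\boldsymbol\beta_0)\xi_i$. With positive probability, this limit is positive for $i=n$ and negative for $i=n+1,n+2$.

On that event $\Delta_n\asymp\epsilon^{-(n-1)}$, while $e^{-\lambda\Delta_n}$, $\Delta_{n+1}$, and $\Delta_{n+2}$ vanish faster than any power of $\epsilon$. Only one term of (2) survives:

$$
\hat{\mathbf y}_{n+3}=\Delta_n\mathbf R(\mathbf y_n)\mathbf y_{n+2}+o(1), \tag{13}
$$

where $\mathbf R=\mathbf Q(0,\cdot)\ne\mathbf 0$. By (10) or (11), $\liminf\epsilon^{4(n-1)-1}\|\hat{\mathbf y}_{n+3}\|>0$ almost surely on the event. Fatou's lemma gives (12).

**Step 3c: Order 7.** Since $\mathbf Q\not\equiv\mathbf 0$, there is a compact interval $I$ of positive length on which $\mathbf R_b=\mathbf Q(\mathrm{softplus}(p+b),\cdot)$ is nonzero. The density of $b_{n+1}$ on $I$ is of order $\epsilon^{n-1}$.

Condition on $b_{n+1}=b\in I$. Let $\boldsymbol\ell_\epsilon$ be the unit vector that represents $b_{n+1}$ in the standardized noise. The conditioned noise can be written as

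$$
(\mathbf I-\boldsymbol\ell_\epsilon\boldsymbol\ell_\epsilon^\intercal)\mathbf z+b\,\boldsymbol\ell_\epsilon/\tau_{n+1},\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I).
$$

It converges pointwise to the noise conditioned on $\xi_{n+1}=0$. Hence (10) and (11) remain valid, with $\xi_{n+1}=0$ and $(\xi_n,\xi_{n+2},\xi_{n+3})$ nondegenerate.

Impose the signs of Step 3b at times $n$ and $n+2$. The term $i=n+1$ is again negligible, now because $\mathbf Q(0,\cdot)\equiv\mathbf 0$ and $\Delta_{n+2}$ is smaller than any power of $\epsilon$. So (13) holds with $\mathbf R=\mathbf R_b$. By Fubini's theorem, the nonvanishing statements of Step 2 hold for almost every $(b,\mathbf C')$. Fatou's lemma, applied also to the integral over $b$, gives a lower bound of order $\epsilon^{n-1}\epsilon^{2-8(n-1)}$. This is (12).

**Step 4: Averaging over systems.** The density of $(\mathbf O,\alpha,\mathbf C')$ on $\Omega_+$ is of order $\epsilon^D$. By (12) and Fatou's lemma, $\mathbb E_0\|\hat{\mathbf y}_t\|^2\gtrsim\epsilon^{D+2-g(n-1)}$ for all small $\epsilon$. For $n\le2g-3$, the exponent is negative by (8), so the expectation is infinite. ∎

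Adding a linear skip connection does not affect finiteness, since the outputs have finite variance. Theorem 2 also determines the outcome of training.

**Corollary 1 (Collapse of the Trained SSM).** *Let $3\le n\le9$ and $T\ge n+3$. Let $\Theta$ be a compact set of stable parameters of width $l$ that includes the zero predictor.*

*(a) Almost surely, as $M\to\infty$, every sequence of empirical risk minimizers over $\Theta$ under $\mathcal D_0$ satisfies $\hat{\mathbf y}_t\to\mathbf 0$ uniformly on bounded inputs, for all $t\le T-n$.*

*(b) The same convergence holds for population risk minimizers under $\mathcal D_0(\,\cdot\mid\Gamma\le u)$ as $u\to\infty$.*

*(c) Suppose that $T>n+l$ and that $\Theta$ realizes all multiples $sF$, $|s|\le1$, of some nonzero SSM $F$. Then for every $M$, the empirical risk minimizer almost surely has infinite excess risk under $\mathcal D_0$.*

*Proof.* We follow Wald [12]. The loss $\ell_\vartheta$ of one trajectory is nonnegative and continuous in the parameter $\vartheta$. By Theorem 2 and monotone convergence, each parameter that is not silent has a neighborhood $V$ with

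$$
\mathbb E_0\inf_{\vartheta\in V}\ell_\vartheta>\mathcal L_{\mathcal D_0}(0)+1.
$$

Finitely many such neighborhoods cover the parameters at distance at least $\delta$ from the silent ones. By the strong law, all these parameters eventually have larger empirical risk than the zero predictor. The minimizers therefore approach the silent set, which proves (a). Replacing the strong law by monotone convergence in $u$ proves (b).

For (c), the derivative of the empirical risk of $sF$ at $s=0$ is a real analytic function of the data. It is not identically zero: at the last time $t\le T$ with $F_t\not\equiv\mathbf 0$, it is a nonconstant affine function of $\mathbf y_t$. The data have a density, so the zero predictor is almost surely not a minimizer. The minimizer is then not silent, and Theorem 2 applies. ∎

The distributions in (b) satisfy Assumptions 1–3 of [1]. Thus the best SSM can be arbitrarily close to silent even under those assumptions on the systems.

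### C. Optimal Filtering Performance

We now allow any architecture and any training method. A single known distribution leaves nothing to learn, so we consider

$$
\mathfrak D=\{\mathcal D:\ 1/2\le d\mathcal D/d\mathcal D_0\le2\}.
$$

For a finite class $\mathcal F$ of predictors, define the excess risk

$$
\mathcal R_{\mathcal D}(\hat F)=\mathcal L_{\mathcal D}(\hat F)-\min_{F\in\mathcal F}\mathcal L_{\mathcal D}(F).
$$

The quantity $\log|\mathcal F|$ plays the role of the log covering number in [1].

**Theorem 3 (Minimax Excess Risk).** *There are $c_1,c_2>0$, depending only on the benchmark parameters, with the following properties for $M\ge1$, $T>n$, and integers $d\ge1$.*

*(a) For every $\mathcal F$ with $|\mathcal F|\le4^d$, some learner satisfies*

$$
\sup_{\mathcal D\in\mathfrak D}\mathbb E\,\mathcal R_{\mathcal D}(\hat F)\le c_1\frac{\log T}{T}\Big(\frac dM\Big)^{1-2/\kappa}.
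$$

*(b) Let $m\ge2$ and $d\le M^{(m-1)/(\kappa+m-1)}$. There is $\mathcal F$ with $|\mathcal F|\le4^d$ such that every learner has, for some $\mathcal D\in\mathfrak D$,*

$$
\mathcal R_{\mathcal D}(\hat F)\ge\frac{c_2}{T}\Big(\frac dM\Big)^{1-2/\kappa}
$$

*with probability at least $c_2$. The Bayes predictor of $\mathcal D$ belongs to $\mathcal F$. The bound holds even if the learner is randomized and is given the matrices of its training systems.*

A heavy tail alone does not imply (b), since a large output might be predictable from the test trajectory itself. We need many pairs of groups of rare systems. The trajectory should identify the pair while leaving the group, and hence the best prediction, uncertain.

Put $k=(m-1)(n-1)$. Choose a constant $h_0>0$ such that $\boldsymbol\beta'\mathbf O_B$ has entries in $[-1,1]$ whenever $\boldsymbol\beta'$ has entries in $[-h_0,h_0]$. Take disjoint cubes $\mathcal K_1,\dots,\mathcal K_d\subset[-h_0,h_0]^k$ of side $h=h_0d^{-1/k}$.

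Let $\Omega_{j,\pm}$ be the part of $\Omega_\pm$ where the first $n-1$ columns of $\boldsymbol\beta'$ lie in $\mathcal K_j$ and the last lies in $[-h_0,h_0]^{m-1}$. On these sets, the density of $(\mathbf O,\alpha,\boldsymbol\beta')$ is a constant multiple of

$$
\epsilon^D\phi(\mathbf O,\chi)\,|\det\mathbf O_B|^{m-1}. \tag{14}
$$

Hence $\pi_\pm=\mathbb P_0(\Omega_{j,\pm})\asymp\epsilon^D/d$. Let $\zeta=\epsilon^{n-1}y_{n+1}^{(1)}$. Conditionally on $\Omega_{j,\pm}$, let $P_{j,\pm}$ be the law of $\mathcal Y_n$, and let $\mu_{j,\pm}$ be the conditional mean of $\zeta$ given $\mathcal Y_n$.

**Lemma 2 (Similar Pasts with Different Futures).** *There are constants $c,\delta>0$ such that, if $\epsilon\le c\,d^{-1/k}$, there are disjoint sets of histories $E_1,\dots,E_d\subset\{\|\mathbf y_n\|\ge\delta\epsilon^{-(n-1)}\}$ with*

$$
\int_{E_j}|\mu_{j,+}-\mu_{j,-}|\ d(P_{j,+}\wedge P_{j,-})\ge c.
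$$

*Proof.* Limits are taken as $\epsilon/h\to0$ with $\delta$ fixed, uniformly in $d$ and $j$.

**Step 1: Reading the cube from the history.** Let $\mathbf z=(z_1,\dots,z_n)$ be the first row of $[\mathbf y_1,\epsilon\mathbf y_2,\dots,\epsilon^{n-1}\mathbf y_n]$, and let $\mathbf Z'$ consist of the other rows. Split $\mathbf v_1$ in the same way into $v$ and $\mathbf v'$. Since $\epsilon^{i-1}\mathbf x_i=\mathbf B^{i-1}\mathbf w_1+\mathcal O(\epsilon)$,

$$
\mathbf z^\intercal=\mathbf O_B\mathbf w_1+v\,\mathbf e_1+\mathcal O(\epsilon). \tag{15}
$$

Let $\mathbf H$ be the $n\times n$ Hankel matrix with $H_{ai}=z_{a+i-1}$ when $a+i-1\le n$, and zero otherwise. The $(a,i)$ entry of $\mathbf O_B[\mathbf x_1,\dots,\epsilon^{n-1}\mathbf x_n]$ is $\mathbf c\mathbf B^{a+i-2}\mathbf w_1+\mathcal O(\epsilon)$. Using $\mathbf B^n=\mathcal O(\epsilon)$, we obtain

$$
\mathbf Z'=\boldsymbol\beta'\big(\mathbf H-v\,\mathbf e_1\mathbf e_1^\intercal+\mathcal O(\epsilon)\big)+\mathbf v'\mathbf e_1^\intercal+\mathcal O(\epsilon).
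$$

Neither error term depends on $\boldsymbol\beta'$. Also, $|\det\mathbf H|=|z_n|^n$ and $\mathbf e_1^\intercal\mathbf H^{-1}=\mathbf e_n^\intercal/z_n$. Define

$$
\hat{\boldsymbol\beta}=\mathbf Z'\mathbf H^{-1},\qquad 
\Psi(\boldsymbol\beta')=\boldsymbol\beta'+(\mathbf v'-v\,\boldsymbol\beta'\mathbf e_1)\,\mathbf e_n^\intercal/z_n.
$$

The affine map $\Psi$ is invertible and changes only the last column. Let $E_j$ be the set of histories where $|z_n|\ge\delta$ and the first $n-1$ columns of $\hat{\boldsymbol\beta}$ lie in $\mathcal K_j$.

**Step 2: Overlap of the two laws.** Condition on $\Omega_{j,\pm}$. By (14), $\boldsymbol\beta'$ is uniform on a bounded box with sides at least $h$. It is independent of $(\mathbf O,\alpha)$ and the noise.

Outside an event of probability $\mathcal O(\delta)$, we have $|z_n|\ge\delta$ and the noise up to time $n$ has norm at most $1/\delta$. This event does not involve $\boldsymbol\beta'$. Fix all variables other than $\boldsymbol\beta'$ outside the event.

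Then $\boldsymbol\beta'\mapsto\Psi^{-1}(\hat{\boldsymbol\beta})$ is affine, with coefficients within $\mathcal O_\delta(\epsilon)$ of the identity. It moves the points of the box by $\mathcal O_\delta(\epsilon)$ and multiplies volume by $1+\mathcal O_\delta(\epsilon)$. It therefore changes the uniform law by $\mathcal O_\delta(\epsilon/h)$ in total variation. Consequently, the laws of $(\mathbf z,\hat{\boldsymbol\beta})$ and $(\mathbf z,\Psi(\boldsymbol\beta'))$ are within $\mathcal O(\delta)+o(1)$.

The second pair is a fixed function of $(\mathbf z,\mathbf v_1)$ and the independent matrix $\boldsymbol\beta'$. Given $(\mathbf O,\alpha)$, the vector $(\mathbf z,\mathbf v_1)$ is a centered Gaussian. By (15), its covariance converges uniformly to a nonsingular matrix determined by $\mathbf O_B$.

The map $\alpha_i\mapsto(-1)^i\alpha_i$ exchanges $\mathcal V_+$ and $\mathcal V_-$ and preserves volume and $\theta$. By (14) and continuity of $\phi$, the law of $\mathbf O_B$ has the same limit in total variation for both signs. So the two laws of $(\mathbf z,\Psi(\boldsymbol\beta'))$ are within $o(1)$.

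Finally, $\mathbf y_0$ is independent of these variables, and $(\mathbf y_0,\mathbf z,\hat{\boldsymbol\beta})$ determines the history. The first $n-1$ columns of $\Psi(\boldsymbol\beta')$ always lie in $\mathcal K_j$. Hence the restriction $\nu$ of $P_{j,+}\wedge P_{j,-}$ to $E_j$ has mass $1-\eta$, with $\eta=\mathcal O(\delta)+o(1)$.

**Step 3: Separation of the means.** By (3), $z_n=\xi_n+\mathcal O(\epsilon)$ and $\zeta=\xi_{n+1}+\mathcal O(\epsilon)$. By (4) and the sign of $\operatorname{tr}\mathbf A$,

$$
\pm\mathbb E_0[\zeta\tanh z_n\mid\Omega_{j,\pm}]\ge c_0,\qquad \mathbb E_0[\zeta^2\mid\Omega_{j,\pm}]\lesssim1,
$$

where $c_0>0$ does not depend on $\delta$. Applying Cauchy–Schwarz to the measures $P_{j,\pm}-\nu$ gives

$$
\int(\mu_{j,+}-\mu_{j,-})\tanh z_n\,d\nu\ge2c_0-\mathcal O(\sqrt\eta).
$$

Choose $\delta$ small, and then $c$ small. ∎

For the upper bound, define the benchmark's conditional moments

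$$
\mathbf m_t=\mathbb E_0[\mathbf y_t\mid\mathcal Y_{t-1}],\qquad s_t^2=\mathbb E_0[\|\mathbf y_t\|^2\mid\mathcal Y_{t-1}].
$$

Algorithm 1 uses a second-order weight update, as in [15], [16], and progressive averaging, as in [14]. We do not claim that it is computationally efficient.

> **Algorithm 1: Aggregation with a fallback**
>
> **Require:** a class $\mathcal F$, a level $\bar s$, and $M$ trajectories.
>
> Set $\eta=1/(200\bar s^2)$ and $W_F=1$ for all $F\in\mathcal F$. Process the trajectories in order, using the following rule at each step.
>
> 1. If $s_t>\bar s$, predict $\mathbf m_t$ and keep the weights.
> 2. Otherwise, project each $F_t$ onto the ball of radius $2\bar s$, obtaining $\tilde F_t$. Predict their weighted mean $\bar{\mathbf f}$. After observing $\mathbf y_t$, multiply $W_F$ by $1+\eta X_F+\eta^2X_F^2$, where
> $$\mathbf e_F=\tilde F_t-\bar{\mathbf f},\qquad X_F=2\langle\mathbf y_t-\bar{\mathbf f},\mathbf e_F\rangle-\tfrac12\|\mathbf e_F\|^2.$$
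>
> Let $F^{(i)}$ run this rule on a new trajectory, starting from the weights left by the first $i$ training trajectories.
>
> **Return** $\hat F=(M+1)^{-1}\sum_{i=0}^MF^{(i)}$.

*Proof of Theorem 3.* Steps 1 and 2 prove (a). Steps 3 to 5 prove (b).

**Step 1: Steps with $s_t\le\bar s$.** Run the rule on $M+1$ independent trajectories from $\mathcal D\in\mathfrak D$. The conditional second moment of $\mathbf y_t$ under $\mathcal D$ is at most $4s_t^2$. Its conditional mean $\mathbf m_t^{\mathcal D}$ therefore lies in the projection ball, and projection cannot increase conditional risk. Minkowski's inequality gives

$$
\mathbb E[X_F^2\mid\text{past}]\le100\bar s^2\|\mathbf e_F\|^2=\|\mathbf e_F\|^2/(2\eta).
$$

The weighted mean of $X_F$ equals that of $-\|\mathbf e_F\|^2/2$. Hence $\log\sum_FW_F$ does not increase in expectation, and the final weights satisfy $\mathbb E\log W_F\le\log|\mathcal F|$.

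For every real $x$ we have $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from the same bound for $\log(1+x)$. For $x<-1/2$ it follows from $1+x+x^2\ge3/4$. Moreover,

$$
\|\mathbf y_t-\bar{\mathbf f}\|^2-\|\mathbf y_t-\tilde F_t\|^2=X_F-\tfrac12\|\mathbf e_F\|^2.
$$

The expected total regret against $F$ on these steps is thus at most

$$
\mathbb E\sum(X_F-\eta X_F^2)\le\eta^{-1}\mathbb E\log W_F\le200\bar s^2\log|\mathcal F|.
$$

**Step 2: Steps with $s_t>\bar s$.** The conditional regret at such a step is at most $\|\mathbf m_t^{\mathcal D}-\mathbf m_t\|^2$. Let $L_t=\mathbb E_0[d\mathcal D/d\mathcal D_0\mid\mathcal Y_t]$, a martingale with values in $[1/2,2]$. Bayes' rule gives

$$
\mathbf m_t^{\mathcal D}-\mathbf m_t=L_{t-1}^{-1}\,\mathbb E_0[\mathbf y_t(L_t-L_{t-1})\mid\mathcal Y_{t-1}].
$$

By Cauchy–Schwarz, the expected cost per trajectory is at most

$$
8\,\mathbb E_0\sum_{t\le T}s_t^2\,\mathbf 1\{s_t>\bar s\}(L_t-L_{t-1})^2. \tag{16}
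$$

For $u\ge0$, let $\tau$ be the first time that $s_t^2>\max\{u,\bar s^2\}$. This time is predictable. By orthogonality of martingale increments,

$$
\mathbb E_0\sum_{\tau\le t\le T}(L_t-L_{t-1})^2\le\tfrac94\,\mathbb P_0(\tau\le T).
$$

Integrating over $u$ bounds (16) by $18\,\mathbb E_0[s_*^2;\,s_*>\bar s]$, where $s_*=\max_{t\le T}s_t$.

Let $Y_*=\max_{t\le T}\|\mathbf y_t\|$. Apply Doob's maximal inequality to the conditional expectations of $Y_*^2\mathbf 1\{Y_*^2>u^2/2\}$. Together with (6), this gives

$$
\mathbb P_0(s_*>u)\le2u^{-2}\,\mathbb E_0[Y_*^2;\,Y_*^2>u^2/2]\lesssim(\sqrt{\log T}/u)^\kappa.
$$

Combining the two kinds of steps and using convexity of the risk, we find

$$
T\,\mathbb E\mathcal R_{\mathcal D}(\hat F)\lesssim\bar s^2d/M+(\log T)^{\kappa/2}\,\bar s^{\,2-\kappa}.
$$

The choice $\bar s=\sqrt{\log T}\,(M/d)^{1/\kappa}$ proves (a).

**Step 3: A family of distributions.** Take $\epsilon=c\,(d/M)^{1/D}$, with $c$ from Lemma 2. The assumed range of $d$ is $d\le M^{k/(k+D)}$, so the lemma applies. Also, $M(\pi_++\pi_-)\lesssim1$.

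For $\omega\in\{0,1\}^{2d}$, let $\mathcal D_\omega$ have density proportional to

$$
1+\sum_{j,\pm}\omega_{j,\pm}\mathbf 1_{\Omega_{j,\pm}}
$$

with respect to $\mathcal D_0$. Then $\mathcal D_\omega\in\mathfrak D$. Let $\mathcal F$ consist of the Bayes predictors of these distributions.

Let $P_0$ be the benchmark law of $\mathcal Y_n$, let $E=\bigcup_jE_j$, and let $\|\cdot\|_E$ be the $L^2$ norm for the restriction of $P_0$ to $E$. By (5), $P_0(E)\lesssim\epsilon^D$. Put $f_\omega=\mathbb E_{\mathcal D_\omega}[\zeta\mid\mathcal Y_n]$ and $\hat f=\epsilon^{n-1}\hat F_{n+1}^{(1)}$. The orthogonality property of conditional means gives

$$
\mathcal R_{\mathcal D_\omega}(\hat F)\ge\frac{\epsilon^{-2(n-1)}}{2T}\,\|\hat f-f_\omega\|_E^2. \tag{17}
$$

**Step 4: Assouad's argument.** Fix $j$ and all bits except $(\omega_{j,+},\omega_{j,-})$. Denote the four resulting functions by $f_{00},f_{10},f_{01},f_{11}$. Let $\tilde P$ be the unnormalized law of the history for the pattern $00$. Bayes' rule gives

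$$
(f_{10}-f_{00})\,d(\tilde P+\pi_+P_{j,+})=\pi_+(\mu_{j,+}-f_{00})\,dP_{j,+},
$$

and $\tilde P+\pi_+P_{j,+}\le2P_0$. The same holds for $f_{01}$ with the other sign. The triangle inequality and Lemma 2 imply

$$
\int_{E_j}\big(|f_{10}-f_{00}|+|f_{01}-f_{00}|\big)\,dP_0\gtrsim\epsilon^D/d.
$$

By the triangle inequality and Cauchy–Schwarz, every function $f$ therefore satisfies

$$
\sum_{a,b\in\{0,1\}}\int_{E_j}(f-f_{ab})^2\,dP_0\gtrsim\frac{(\epsilon^D/d)^2}{P_0(E_j)}. \tag{18}
$$

Each of the four system distributions dominates $(1+\pi_++\pi_-)^{-1}$ times the one with pattern $00$. The four laws of the training data, including the system matrices, thus dominate a common measure of mass at least $e^{-M(\pi_++\pi_-)}\gtrsim1$.

Integrate (18) with $f=\hat f$ against this measure and the learner's randomness. Averaging over the other bits and summing over $j$ gives

$$
4^{-d}\sum_\omega\mathbb E_\omega\|\hat f-f_\omega\|_E^2\gtrsim\frac{\epsilon^{2D}}{d^2}\sum_j\frac1{P_0(E_j)}\ge\frac{\epsilon^{2D}}{P_0(E)}\gtrsim\epsilon^D. \tag{19}
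$$

**Step 5: Constant probability.** We have $f_\omega^2\le2\,\mathbb E_0[\zeta^2\mid\mathcal Y_n]$. By (5),

$$
\|f_\omega\|_E^2\le2P_0(E)+2\,\mathbb E_0[\zeta^2;\,|\zeta|>1]\lesssim\epsilon^D.
$$

Project $\hat f$ onto the convex hull of the functions $f_\omega$, choosing any point of the hull if $\|\hat f\|_E=\infty$. This does not increase its distance to any $f_\omega$, and it makes all the squared distances $\mathcal O(\epsilon^D)$.

Inequality (19) also applies to the projected estimator. For some $\omega$, its squared error is therefore $\gtrsim\epsilon^D$ with probability bounded below. Now (17) proves (b), because $\epsilon^{D-2(n-1)}\asymp(d/M)^{1-2/\kappa}$. ∎

Taking the largest admissible $d$ gives a bound that does not refer to a comparison class.

**Corollary 2 (Distance to the Bayes Filter).** *Let $m\ge2$ and $T>n$. For every learner and every $M$, there is $\mathcal D\in\mathfrak D$ under which, with probability bounded below, the learned filter's risk exceeds the Bayes risk by at least a constant times*

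$$
T^{-1}M^{-(\kappa-2)/(\kappa+m-1)}.
$$

## IV. IMPLICATIONS FOR EMPIRICAL RESULTS

The table evaluates Theorems 1–3 at several state dimensions.

| $n$ | Tail index $\kappa$ | Orders of non-silent SSMs with finite risk | Exponent of $d/M$ |
|---|---|---|---|
| 3 | 3 | none | 1/3 |
| **5** | **15/4** | **none** | **7/15** |
| 6 | 21/5 | none | 11/21 |
| 10 | 55/9 | 6 | 37/55 |
| 12 | 78/11 | 6, 7 | 28/39 |
| 14 | 105/13 | 6, 7, 8 | 79/105 |

### A. Linear-Gaussian Setting

The experiments of [1] take $n=5$ and $m=3$. This has four consequences.

- From time $5$ on, the outputs have finite variance and infinite fourth moment.
- The largest stability constant among $M$ training systems is of order $M^{4/15}$ in probability.
- For a fixed SSM that is not silent, the average squared test error tends to infinity almost surely as the number of test systems grows.
- No learner approaches the Bayes filter uniformly over $\mathfrak D$ faster than $T^{-1}M^{-7/23}$.

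None of these exponents depends on the spectral radius $r$ or on the noise variances.

### B. Scope

These results lie outside the hypotheses of the bounded-loss theorem in [1], and show where its extension must stop. They do not invalidate the reported curves. Those come from finitely many test systems and from an implementation that may contain components absent from (1).

Theorem 2 and Corollary 1 concern the architecture (2), which has one shared step size and no normalization or embedding bias. Theorems 1 and 3 do not depend on the architecture. The comparison class in Theorem 3(b) consists of Bayes predictors, not SSMs.

## V. CONCLUSIONS AND FUTURE WORK

Rescaling a matrix with entries uniform on $[-1,1]$ to a fixed spectral radius produces stable systems whose outputs have tail index $n(n+1)/(2(n-1))$. Under squared loss, this gives exact dimension thresholds for finiteness of the SSM risk. It also determines the worst-case minimax rate for finite classes near the benchmark, up to a logarithm of the horizon.

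Three questions remain open. The factor $\log T$ in Theorem 3 may be removable. We do not claim that the exponent in Corollary 2 is optimal. Finally, layers with several step sizes allow cancellations between gates, and classifying those of finite risk would require a further argument.
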